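# Inference for Moment Inequalities: The Admissibility of Moment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most tests of moment inequalities discard the inequalities that appear slack. This paper asks when such a test is admissible, meaning that no test of the same size is uniformly more powerful. We study the quasi-likelihood-ratio statistic in the normal model with known, nonsingular covariance. Inequalities are selected by thresholding the sample moments (GMS), their constrained estimator (CMS), or a mixture of the two. With two inequalities treated symmetrically, we identify all admissible tests in this family. Under positive correlation, CMS with an explicit recalibration is admissible at every threshold, and GMS never is. With three or more inequalities, no test in the family is admissible if the moments are independent. The same holds under nonnegative correlation if the threshold is large and the critical values are near their nominal values. The refined conditional chi-squared test of Cox and Shi is inadmissible for every correlation matrix once there are two inequalities. We also prove the Andrews–Barwick conjecture on least favorable means in these nonnegatively correlated cases, and give a counterexample with strong negative correlation and a large threshold.

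## 1 Introduction

Many economic models restrict a parameter $\theta$ only through inequalities
$$E\,g_j(W,\theta)\ge0,\qquad j=1,\dots,J. \tag{1}$$
Confidence sets are obtained by testing (1) at each $\theta$. A critical value computed as if every inequality binds gives low power when some are slack. Two-step tests therefore estimate the slackness first. Examples are the generalized moment selection (GMS) test of Andrews and Soares (2010), its refinement by Andrews and Barwick (2012), and the test of Romano, Shaikh and Wolf (2014).

Tabri and Walker (2020) argue that the first step of GMS wastes information, because the sample moments ignore (1). Their constrained moment selection (CMS) test uses an estimator that imposes (1), and their simulations show large gains under positive correlation. In the normal model with nonnegative correlations, CMS rejects whenever GMS does if both use the same threshold and table of critical values. But CMS then also rejects more often under the null. This comparison cannot tell us whether either test wastes power once size is held fixed.

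The waste of power at fixed size is a question of admissibility. The least favorable test, which selects nothing, is admissible by the convexity argument of Birnbaum (1955) and Stein (1956). Selection makes the acceptance region nonconvex, and we know of no earlier result that decides whether GMS or CMS is admissible at its own size.

We study this question for the quasi-likelihood-ratio (QLR) statistic in the normal model with known, nonsingular covariance. There are three findings.

1. **Two inequalities.** A symmetric selection test is admissible exactly when three conditions hold. The correlation is nonnegative; the selection uses the constrained estimator, unless the correlation is zero; and the null rejection probability is the same when both inequalities bind as when one binds and the other is infinitely slack. Under positive correlation, GMS is thus inadmissible however it is tuned, while CMS can be made admissible at every threshold.

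2. **Three or more inequalities.** If the moments are independent, every selection test is inadmissible. Under nonnegative correlation this remains true for large thresholds and critical values near the nominal ones.

3. **The refined conditional chi-squared test.** This test of Cox and Shi (2023) also selects with the constrained estimator, and has exact size without tuning. It is inadmissible for every $J\ge2$ and every correlation matrix.

To improve a test at fixed size, one must know where its size is attained. Andrews and Barwick (2012) conjectured from numerical evidence that this happens at means whose entries are $0$ or $+\infty$. Tabri and Walker rely on the conjecture in their simulations. We prove it for two nonnegatively correlated inequalities and in both cases of the second finding. We disprove it for two inequalities with correlation below $-\sqrt3/2$, nominal critical values and a large threshold.

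Moment selection is a pretest, and the closest precedent is the inadmissibility of pretest estimators (Sclove, Morris and Radhakrishnan, 1972). The usual explanation is that admissible rules are smooth. Here that explanation is insufficient, since the admissible CMS test has a discontinuous critical value. Cohen, Sackrowitz and Xu (2009) obtain admissible multiple tests from regression residuals in place of marginal statistics. Our first finding is similar in spirit, though the problem and loss differ.

Other optimality results for inequalities concern large deviations (Canay, 2010), minimal bias among monotone tests (Dümbgen, 1995), and numerical maximization of weighted average power (Chiburis, 2009; Elliott, Müller and Watson, 2015). Lehmann (1952) and Andrews (2012) describe the cost of unbiasedness and similarity. Perlman and Wu (1999) warn that uniformly more powerful tests need not be attractive in practice. That warning applies to the dominating tests below, which are randomized and may gain very little.

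Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

Write $\mathcal J=\{1,\dots,J\}$, $K=\mathbb R_+^J$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The coordinate vectors are $e_j$, their sum is $\mathbf 1$, and $x_B$ and $x_{-j}$ denote subvectors. The standard normal distribution function is $\Phi$.

## 2 Setup

### 2.1 Moment Inequality Model and Test Statistic

We observe $X\sim N(\mu,\Omega)$, where $J\ge2$ and $\Omega$ is a known, nonsingular correlation matrix. The hypotheses are
$$H_0:\mu\in K\qquad\text{and}\qquad H_1:\mu\notin K.$$
Here $X$ stands for the studentized sample moments at a given $\theta$. This is the limit model in which Andrews and Barwick (2012) calibrate their test.

Let $Q=\Omega^{-1}$, $\langle x,y\rangle=x'Qy$ and $\|x\|^2=\langle x,x\rangle$. The constrained estimator $\acute x$ is the projection of $x$ on $K$ in this norm. It is the counterpart of the constrained empirical likelihood estimator, and is characterized by
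$$\acute x=x+\Omega\lambda,\qquad \acute x\ge0,\quad\lambda\ge0,\quad\lambda'\acute x=0. \tag{2}$$
The QLR statistic is $T(x)=\|x-\acute x\|^2$. Since $|y_j|\le\|y\|$ for every $y$,
$$|\acute x_j-x_j|\le\sqrt{T(x)}\qquad\text{and}\qquad T(x)\ge(x_j)_-^2. \tag{3}$$
The statistic computed from $x_B$ alone is $T_B$.

### 2.2 GMS and CMS Procedures

**Definition 1 (Selection test).** Fix a weight $\gamma\in[0,1]$ and a threshold $\kappa\in(0,\infty)$. Fix finite critical values $c_S$, $S\subseteq\mathcal J$, with $c_\emptyset=0$ and $c_S<c_{S'}$ whenever $S\subsetneq S'$. Put
$$\xi=(1-\gamma)x+\gamma\acute x,\qquad S(x)=\{j:\xi_j\le\kappa\}.$$
The selection test is $\phi(x)=1\{T(x)>c_{S(x)}\}$.

For $\alpha\in(0,1/2)$, the *nominal* critical value $q_S$ is the $1-\alpha$ quantile of $T_S$ at $\mu=0$. With $c_S=q_S$, the choice $\gamma=0$ gives GMS and $\gamma=1$ gives CMS. The test of Andrews and Barwick has $\gamma=0$ and adds a constant to the nominal values.

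Let $\beta(\mu)=E_\mu\phi(X)$, and let $\bar\alpha=\sup_K\beta$ be the size. For nonempty $B\subseteq\mathcal J$, write $S_B$, $\phi_B$ and $\beta_B$ for the selected set, test and power function based on $X_B$ alone. Then $v_B=\beta_B(0)$ is the limit of $\beta(\mu)$ when $\mu_B=0$ and the other means tend to $+\infty$. The Andrews–Barwick conjecture is that $\bar\alpha=\max_Bv_B$.

**Definition 2 (Admissibility).** A possibly randomized test $\psi$ *dominates* $\phi$ if its size is at most $\bar\alpha$ and its power is at least $\beta(\mu)$ at every $\mu\notin K$, with strict inequality somewhere. It *strictly dominates* $\phi$ if the inequality is strict at every $\mu\notin K$. An undominated test is *admissible*.

## 3 Main Results

We work under one of three assumptions. The first two allow any threshold and any weight.

**Assumption T (Two inequalities).** $J=2$ and $c_{\{1\}}=c_{\{2\}}$.

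**Assumption I (Independence).** $\Omega$ is the identity matrix.

**Assumption N (Nonnegative correlation).** All entries of $\Omega$ are nonnegative, $\kappa\ge\kappa_0$, and $|c_S-q_S|\le\eta$ for every $S$.

The constants $\kappa_0<\infty$ and $\eta>0$ depend only on $\Omega$ and $\alpha$, and are fixed in the proofs. Assumption N covers the correlations for which Tabri and Walker compare power. It holds for their nominal critical values and their threshold $(\ln n)^{1/2}$ once $n$ is large.

Under Assumption T we write
$$\rho=\Omega_{12},\quad \sigma=\sqrt{1-\rho^2},\quad z_1=\sqrt{c_{\{1\}}},\quad z_2=\sqrt{c_{\mathcal J}},\quad v_1=\Phi(-z_1),\quad v_2=\beta(0).$$

### 3.1 Size Results

**Theorem 1.** *Let $\phi$ be a selection test.*

1. *Suppose Assumption T holds with $\rho\ge0$, or Assumption I holds, or Assumption N holds. Then $\bar\alpha=\max_Bv_B$, and $\beta(\mu)<\bar\alpha$ for every nonzero $\mu\in K$.*
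2. *Suppose $J=2$, $\rho<-\sqrt3/2$ and $c_S=q_S$. Then $\bar\alpha>\max_Bv_B$ for all large $\kappa$.*

*Proof.* See Appendix B.1.

Part 2 includes the correlation $-0.9$ used in the simulations of Andrews and Barwick and of Tabri and Walker. The excess it exhibits is small, and it makes no claim about their particular thresholds.

### 3.2 Comparison of CMS and GMS with Two Inequalities

**Theorem 2.** *Under Assumption T, a selection test is admissible if and only if all of the following hold:*

1. *$\rho\ge0$;*
2. *$\gamma=1$ or $\rho=0$;*
3. *$v_1=v_2$.*

*Every other selection test is strictly dominated. Given conditions 1 and 2, each $\kappa>0$ and $\alpha\in(0,1/2)$ determine exactly one admissible selection test of size $\alpha$. Its critical values solve*
$$\Phi(-z_1)=\alpha,\qquad \Phi(-z_2)+\frac{\arccos\rho}{2\pi\,[2\Phi(\kappa/\sigma)-1]}\,e^{-z_2^2/2}=\alpha. \tag{4}$$

*Proof.* See Appendix B.2.

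When $\rho=0$, all weights $\gamma$ give the same test. When $\rho>0$, any move from the constrained estimator toward the sample moments destroys admissibility. Nominal critical values give $v_2>v_1$, so CMS itself needs the recalibration (4). The change can be slight. For $\rho=0.5$, $\kappa=2$ and $\alpha=0.05$, it raises $c_{\mathcal J}$ from about $3.82$ to $3.84$.

The proof explains why the constrained estimator is singled out. Along the boundary $\mu_1=0$, the statistic $U=X_2-\rho X_1$ is sufficient. It equals $\acute X_2$ when only the first constraint is active. For $U>\kappa$, the recalibrated CMS test is the most powerful one-sided test in $X_1$, and it uses so nearly all of its size that any competitor must agree with it there. By symmetry the same holds with the indices exchanged, and the rest of the acceptance region is convex. GMS switches critical values along a line that cuts across the level sets of $U$. This leaves a nonconvex piece that a competitor can exploit.

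### 3.3 Three or More Inequalities

**Theorem 3.** *Let $J\ge3$, and suppose Assumption I or Assumption N holds. Then every selection test is strictly dominated.*

*Proof.* See Appendix B.3.

With independent moments, admissible selection tests therefore exist if and only if $J=2$. The mechanism is that discarding one of two inequalities leaves a convex problem, whereas discarding one of three leaves another selection step.

### 3.4 The Refined Conditional Chi-Squared Test

Let $r$ be the number of zero coordinates of $\acute x$. The refined conditional chi-squared (RCC) test of Cox and Shi (2023) builds on Al Mohamad et al. (2020). It accepts if $r=0$. If $r\ge2$, it rejects when $T>\chi^2_{r,1-\alpha}$. If only $\acute x_j$ is zero, it rejects when
$$\Phi(x_j)<\alpha\,\Phi(\tau_j),\qquad\text{where}\quad\tau_j=\min_{k\ne j}\frac{x_k-\Omega_{kj}x_j}{1-\Omega_{kj}}.$$
Its size is exactly $\alpha$.

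**Theorem 4.** *For every $J\ge2$, every nonsingular $\Omega$ and every $\alpha\in(0,1/2)$, the RCC test is strictly dominated.*

*Proof.* See Appendix B.4.

The RCC test rejects with probability $\alpha$ at $\mu=0$, so enlarging its rejection region cannot improve it. The improvement moves rejection probability from one place to another.

## 4 Conclusion

For two positively correlated inequalities, the claim that moment selection should use the constraints has an exact justification. Within the symmetric tests of Definition 1, only CMS can be admissible. The justification does not extend to three or more inequalities under Assumptions I or N.

Several questions remain open. For $J\ge3$, we have not classified selection tests with negative correlations, or with correlated moments and a moderate threshold. Lemma D.2 gives a sufficient condition for inadmissibility in those cases. We have not treated other statistics or an estimated covariance matrix, nor measured the largest possible uniform gain in power.

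# Appendix

## A Outline

Section B proves the theorems. Section C contains the lemmas on size, and Section D those on power. The lemmas do not use the theorems.

For the test under study, let $s=\bar\alpha-\beta$ and $Z=\{\mu\in K:s(\mu)=0\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $\mu$.

A *perturbation* is a bounded, compactly supported function $\nu$ that is nonnegative where the test accepts and nonpositive where it rejects. Perturbations form a convex cone. The $j$th *marginal* of $\nu$ is $\int\nu\,dx_{-j}$. Put
$$L_\nu(\mu)=\int e^{\langle\mu,x\rangle}\nu(x)\,dx,\qquad\Delta_\nu(\mu)=e^{-\|\mu\|^2/2}L_\nu(\mu).$$
If $f_0$ is the $N(0,\Omega)$ density and $t>0$ is small, then $\phi+t\nu/f_0$ is a test with power $\beta+t\Delta_\nu$. Hence $\phi$ is strictly dominated if
$$L_\nu>0\ \text{ outside }K\qquad\text{and}\qquad\Delta_\nu\lesssim s\ \text{ on }K. \tag{A.1}$$
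By Jensen's inequality, the indicator of a ball centered at $y$ has transform $L\gtrsim e^{\langle\mu,y\rangle}$.

A point $x^0$ is a *corner* if, near $x^0$, the rejection region equals $\{a>0,\ b>0\}$ up to a null set. Here $a$ and $b$ are real analytic, vanish at $x^0$, and have linearly independent gradients there.

Under Assumption T, put $u=x_2-\rho x_1$ and $u'=x_1-\rho x_2$. The variable $U\sim N(\mu_2-\rho\mu_1,\sigma^2)$ is independent of $X_1$. On the half-plane $\{x_1\le x_2\}$, we have $\acute x=x$ if $x_1\ge0$. If $x_1<0$, then $\acute x=(0,u_+)$ and $T=x_1^2+u_-^2/\sigma^2$. On this half-plane,
$$\phi=1\iff T>z_2^2,\ \text{ or }\ T>z_1^2\text{ and }\xi_2>\kappa. \tag{A.2}$$
The other half-plane is symmetric.

## B Proofs of Theorems

### B.1 Theorem 1

Part 1 is contained in Lemmas C.2(c), C.3 and C.4.

For part 2, note that $v_1=\alpha=P_0(T>z_2^2)$. Suppose $x_1\le x_2$, $0<T\le z_2^2$ and $\xi_2>\kappa$. Then (3) gives $|x_1|\le z_2$ and $u>\kappa-2z_2$. Hence
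$$v_2\le\alpha+2\Phi\big((2z_2-\kappa)/\sigma\big).$$
Since $\sigma<1/2$, we can choose $t$ with $1/(1-\sigma)<t<1/\sigma$. By Lemma C.2(d),
$$\beta(0,t\kappa)\ge\alpha+\tfrac12\Phi(-z_2-t\kappa)-\Phi\big(-(t-1)\kappa/\sigma\big).$$
Both $(t-1)/\sigma$ and $1/\sigma$ exceed $t$. So $\beta(0,t\kappa)>\max(v_1,v_2)$ for large $\kappa$. ∎

### B.2 Theorem 2

**Outline.** Steps 1 and 2 show that the test is strictly dominated if any of the three conditions fails. Steps 3 and 4 prove admissibility. Step 5 derives (4).

**Step 1.** Suppose $\bar\alpha>v_1$. By Lemma C.2(a,b), $s$ is bounded away from zero outside a compact subset of $K$, the set $Z$ is finite, and the test has a corner. Lemma D.2 shows that it is strictly dominated. By Lemma C.2(d), this covers $\rho<0$. It also covers $v_2>v_1$.

**Step 2.** Suppose $\rho\ge0$ and $v_2\le v_1$. By Lemma C.2(c), $\bar\alpha=v_1$ and $Z\subseteq\{0\}$. On $\{u>0\}$, the test agrees almost everywhere with $1\{x_1<-z_1\}$, except that it accepts on
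$$N=\{-z_2<x_1<-z_1,\ \ 0<u<\kappa-(1-\gamma)\rho x_1\}.$$
Thus $s(\mu)\ge P_\mu(N)-P_\mu(U<0)$ on $K$. Let $\bar u=\kappa+(1-\gamma)\rho z_2$ be the supremum of $u$ on $N$.

If $\mu_1\le1$ and $\mu_2\to\infty$, then $P_\mu(U<0)=o(P_\mu(N))$. Also $P_\mu(D)\lesssim P_\mu(N)$ for any ball $D$ with $\sup_Du<\bar u$. If both means exceed one and $\|\mu\|$ is large, $s$ is bounded away from zero. By symmetry,
$$s(\mu)\gtrsim P_\mu(D)\ \text{ outside a compact set, whenever }\ \sup_D\max(u,u')<\bar u.$$

If $v_2<v_1$, then $Z$ is empty, and Lemma D.2 applies with a small ball about the origin. If $(1-\gamma)\rho>0$, consider the corner at $x_1=-z_1$, $u=\kappa+(1-\gamma)\rho z_1$. It has $u<\bar u$ and $u'=\sigma^2x_1-\rho u<0$, so Lemma D.2 applies with a small ball about it.

**Step 3.** Now suppose all three conditions hold, so that $\bar\alpha=v_1=v_2$. Let $\psi$ have size at most $\bar\alpha$ and power at least $\beta$ outside $K$. We show that $\psi=\phi$ almost everywhere.

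On $\{u>\kappa\}$ we have $\phi=1\{x_1<-z_1\}$. Power functions are continuous, so for $m\ge0$,
$$0\le E_{(0,m)}(\psi-\phi)\le\bar\alpha-\beta(0,m)\le P_{(0,m)}(U\le\kappa).$$
Let $h_a(u)$ be the conditional mean of $\psi-\phi$ given $U=u$ when $\mu_1=a$. Lemma D.3 gives $h_0=0$ almost everywhere on $(\kappa,\infty)$.

For such $u$, the two tests have the same conditional level. By the Neyman–Pearson lemma, $h_{-1}(u)\le0$, with equality only if they agree for almost every $x_1$. But $E\,h_{-1}(U)\ge0$ whatever the mean of $U$, because $\mu_1=-1$ is always an alternative. Therefore
$$\big|E[h_{-1}(U)1\{U>\kappa\}]\big|\le P(U\le\kappa),$$
and Lemma D.3 gives $h_{-1}=0$ almost everywhere on $(\kappa,\infty)$. So $\psi=\phi$ almost everywhere on $\{u>\kappa\}$, and by symmetry on $\{u'>\kappa\}$.

**Step 4.** On the remaining set, $\phi=1\{T>z_2^2\}$. We use Stein's (1956) argument. The set $\{T>z_2^2\}$ is a countable union of half-spaces $\{\langle n,x\rangle>z_2\}$, where $n=-\Omega\lambda$, $\lambda\ge0$ and $\|n\|=1$. If $\psi<1$ on a subset of positive measure of one of them, then
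$$e^{t^2/2-tz_2}E_{tn}(\psi-\phi)=E_0\big[(\psi-\phi)e^{t(\langle n,X\rangle-z_2)}\big]\to-\infty\quad\text{as }t\to\infty.$$
This is impossible because $tn\notin K$. Hence $\psi\ge\phi$ almost everywhere. Since $E_0\psi\le\bar\alpha=E_0\phi$, the tests agree almost everywhere.

**Step 5.** Under conditions 1 and 2, split the rejection region according to which constraints are active and retained. This gives
$$v_2=2v_1\Phi(-\kappa/\sigma)+[2\Phi(\kappa/\sigma)-1]\Phi(-z_2)+\frac{\arccos\rho}{2\pi}e^{-z_2^2/2}.$$
So $v_1=v_2=\alpha$ is equivalent to (4). The left side of the second equation in (4) exceeds $\alpha$ at $z_2=z_1$ and decreases strictly to zero. It has a unique solution $z_2>z_1$. ∎

### B.3 Theorem 3

#### B.3.1 Assumption N with $\Omega\ne I$

**Outline.** By Lemma C.4, $Z\subseteq\{0\}$. We exhibit a corner and verify the tail condition of Lemma D.2, using the notation of Lemma C.4.

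**Step 1.** Choose $j\ne k$ with $Q_{jk}\ne0$, and a third index $l$. For positive $t_j,t_k,r$, consider
$$x=t_je_j+t_ke_k+\sum_{i\notin\{j,k,l\}}e_i-r\Omega e_l. \tag{B.1}$$
By (2), only constraint $l$ is active near $x$. There $T=x_l^2$ and $\xi_j=x_j-\gamma\Omega_{jl}x_l$. Let $x^0$ be the point with $r^2=c_{\mathcal J\setminus\{j\}}$, $\xi_j=\kappa$ and $t_k=2$. Near $x^0$, the test rejects exactly when $x_l<x_l^0$ and $\xi_j>\kappa$. So $x^0$ is a corner.

**Step 2.** By Lemma C.4, it suffices to show $P_\mu(\Lambda_B)\gtrsim P_\mu(D)$ for a small ball $D$ about $x^0$, when $\mu_B$ is bounded and $\|\mu\|$ is large. Put $L=\mathcal J\setminus B$.

If $|L|\ge2$, the cone $\Gamma_B$ contains every $e_i$. Since $\|\mu^\circ\|^2=\sum_i\mu^\circ_i\langle\mu^\circ,e_i\rangle$, some $i$ has $\langle\mu^\circ,e_i\rangle\gtrsim\|\mu^\circ\|$. Hence $d_B(\mu)\le(1-\delta)\|\mu^\circ\|$ for a fixed $\delta>0$. The same holds if $L=\{i\}$ and $Q_{ii'}>0$ for some $i'\ne i$. In both cases, $e^{-d_B(\mu)^2/2}\gtrsim P_\mu(D)$ for every ball $D$.

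**Step 3.** In the remaining case, $L=\{i\}$ and $Q_{ii'}\le0$ for all $i'\ne i$. Then $\mu=me_i+O(1)$, so it suffices to find an interior point $y$ of $\Lambda_B$ with $(Qy)_i>(Qx^0)_i$.

If $i=j$, take $y$ as in (B.1), with $r$ slightly larger than at $x^0$, with $\xi_j$ slightly below $\kappa$, and with $t_k=2+\operatorname{sign}Q_{jk}$. Then $(Qy)_j-(Qx^0)_j$ is close to $|Q_{jk}|>0$.

If $i\ne j$, then $Q_{ij}\le0$ gives $(Qx^0)_i\le C$, where $C$ does not depend on $\kappa$. Repeat the construction of $y$ with $i$ in place of $j$ and any two other indices. This yields an interior point of $\Lambda_B$ with $(Qy)_i\ge Q_{ii}\kappa-C$. Enlarging $\kappa_0$ completes the proof. ∎

#### B.3.2 Assumption I

**Outline.** By Lemma C.3 and (A.1), we need a perturbation whose marginals vanish on $(\kappa,\infty)$ and whose transform is zero at the origin and positive elsewhere. Steps 1–3 achieve this except for positivity on a compact set. Step 4 corrects the transform there. Throughout, $\{j,k\}=\{2,3\}$.

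**Step 1.** The set $A=\{T<c_{\mathcal J},\ \max_ix_i<\kappa\}$ is open, bounded, convex and accepted. Put $\nu_0=1_A$ and $w_0=L_{\nu_0}$. Define points whose coordinates beyond the third equal $\kappa/2$ by
$$(a^j_1,a^j_j,a^j_k)=\big(-\sqrt{c_{\mathcal J\setminus\{j\}}},\ \kappa,\ 0\big),\qquad(b^j_1,b^j_j,b^j_k)=\big(-\sqrt{c_{\mathcal J\setminus\{2,3\}}},\ 2\kappa,\ \kappa\big).$$
For small $t>0$, we have $a^j=(1-t)y+tb^j$ with $y\in A$. So $a^j$ lies in the convex hull of $A\cup\frac12(A+b^j)$, which is open.

Choose $\varepsilon<\kappa/14$ so small that this hull contains the ball of radius $7\varepsilon$ about $a^j$, and $A$ contains the ball of radius $7\varepsilon$ about $0$. Require also that, within $7\varepsilon$ of the respective points,
$$\phi=1\{x_1^2+(x_k)_-^2>c_{\mathcal J\setminus\{j\}}\}\ \text{ near }a^j\text{ when }x_j>\kappa,\qquad\phi=1\{x_1<b^j_1,\ x_k>\kappa\}\ \text{ near }b^j.$$

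Within $\varepsilon/2$ of $b^j$, choose an interior rejected point $p$ and finitely many interior accepted points $p+d_i$. They can be chosen so that the $d_i$ span $e_j^\perp$ and $\sum_i\pi_id_i=0$, for positive weights $\pi_i$ summing to one. With $O$ a sufficiently small ball about $0$, put
$$\nu_j=\sum_i\pi_i1_{p+d_i+O}-1_{p+O}.$$
This perturbation is supported within $\varepsilon$ of $b^j$, and its $j$th marginal is zero. Its transform satisfies
$$w_j(\mu)\gtrsim e^{\mu'p}\Big(\sum_i\pi_ie^{\mu'd_i}-1\Big)\gtrsim\|\mu_{-j}\|^2e^{\mu'p}.$$

For each $y\in A$, we therefore have $e^{\mu'y}\lesssim w_0$ and $\|\mu_{-j}\|e^{\mu'(y+p)/2}\lesssim w_0+w_j$. Finitely many points of these two kinds have a convex hull containing the ball of radius $5\varepsilon$ about $a^j$. Hence, as $\|\mu\|\to\infty$,
$$E_j(\mu):=\min(\|\mu_{-j}\|,1)\,e^{\mu'a^j+4\varepsilon\|\mu\|}=o(w_0+w_j). \tag{B.2}$$

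**Step 2.** Let $\nu_1$ be the indicator of a ball on which $x_2,x_3\in(\kappa,\kappa+\varepsilon)$ and all other coordinates lie in $(0,\kappa)$. This ball is accepted. For $t>0$, let $h_j$ be the restriction to $(\kappa,\infty)$ of the $j$th marginal of $t\nu_1+\nu_k$. It vanishes beyond $\kappa+\varepsilon$.

Near $a^j$, each slice with $x_j>\kappa$ contains the same accepted and rejected open sets. So there is a perturbation $\tilde\nu_j$ with $j$th marginal $-h_j$, supported in $\{\kappa\le x_j\le\kappa+\varepsilon\}$ and within $2\varepsilon$ of $a^j$. Put
$$\nu^*=\nu_0+t\nu_1+\nu_2+\nu_3+\tilde\nu_2+\tilde\nu_3.$$
All marginals of $\nu^*$ vanish on $(\kappa,\infty)$. Its integral is
$$\int\nu_0+\int_{x_2\le\kappa}\nu_3+\int_{x_3\le\kappa}\nu_2-t\int\nu_1.$$
The first term is positive and the next two are nonnegative. Choose $t$ to make the total zero. Then $L^*=L_{\nu^*}$ vanishes at the origin.

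**Step 3.** We show that $L^*>0$ for large $\|\mu\|$ and that $E_2+E_3=o(L^*)$.

If $\|\mu_{-2}\|\ge1$ and $\|\mu_{-3}\|\ge1$, then $|L_{\tilde\nu_j}|\lesssim E_j$. By (B.2), $L^*\ge(1-o(1))(w_0+w_2+w_3)$, which suffices.

Suppose instead that $\|\mu_{-j}\|<1$. The function $\nu_k1\{x_j>\kappa\}+t\nu_1+\tilde\nu_j$ has zero $j$th marginal and is supported in $\{\kappa\le x_j\le\kappa+\varepsilon\}$. Its transform vanishes on the $j$th axis, so it is $O(E_j)$ by the mean value theorem. The function $\nu_k1\{x_j\le\kappa\}$ is nonnegative. Finally, $a^k_j=0$ gives
$$|L_{\tilde\nu_k}|+E_k\lesssim e^{4\varepsilon|\mu_j|}=o(w_0).$$
Hence $L^*\ge(1-o(1))(w_0+w_j)$, and the claim follows from (B.2).

**Step 4.** Choose a smooth $H$ that equals $\|\mu\|^2$ near $0$, is positive elsewhere, and equals $L^*$ outside a compact set. Then $f=H-L^*$ is smooth and compactly supported, with $f(0)=0$.

Take a smooth, compactly supported $\zeta$ with $\zeta(0)=1$. Put $f_3(\mu)=f(\mu_2e_2)\zeta(\mu_{-2})$ and $f_2=f-f_3$. Each $f_j$ vanishes on the $j$th axis. Apply Lemma D.1(b) to $f_j$, with $x^0=a^j+\varepsilon e_j$, $N=2$ and $Y=\{0\}$, and call the resulting perturbation $\hat\nu_j$.

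The error $R_j=L_{\hat\nu_j}-f_j$ vanishes on the $j$th axis. Its derivative bounds give $|R_j|\le C\delta E_j$ everywhere and $|R_j|\le C\delta\|\mu\|^2$ near $0$, with $C$ independent of $\delta$. For small $\delta$, Step 3 then gives $|R_2|+|R_3|\le H/2$.

The perturbation $\nu^*+\hat\nu_2+\hat\nu_3$ has transform $H+R_2+R_3$, which is zero at the origin and positive elsewhere. Its marginals vanish on $(\kappa,\infty)$. ∎

### B.4 Theorem 4

**Outline.** We make the conditioning argument of Cox and Shi quantitative, and then apply Lemma D.2.

**Step 1.** Let $V_j=\{\tau_j>0,\ x_j<\tau_j\}$. Up to a null set, it consists of the points where only constraint $j$ is active and the points of $K$ whose smallest coordinate is $x_j$. So the sets $V_j$ and $\{r\ge2\}$ partition $\mathbb R^J$ up to null sets.

On $\{r\ge2\}$, condition on $\acute X$ and $n=(X-\acute X)/\sqrt T$. The density of $\sqrt T$ is proportional to $t^{r-1}e^{-t^2/2+t\langle n,\mu\rangle}$, and $\langle n,\mu\rangle\le0$ for $\mu\in K$. The conditional rejection probability is therefore at most $\alpha$, with equality at $\mu=0$.

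On $V_j$, condition on the residuals $X_k-\Omega_{kj}X_j$. The conditional rejection probability is
$$\frac{\Phi(b-\mu_j)}{\Phi(\tau_j-\mu_j)},\qquad\text{where }\Phi(b)=\alpha\Phi(\tau_j).$$
It equals $\alpha$ at $\mu_j=0$ and decreases strictly in $\mu_j$, since $\Phi$ is strictly log-concave. Hence $\bar\alpha=\alpha$ and $Z=\{0\}$. Moreover, $s(\mu)\gtrsim P_\mu(V_j\cap\{\tau_j<2\})$ when $\mu_j\ge1$.

The open set $V_j\cap\{\tau_j<2\}$ has both $0$ and $\mathbf1$ in its closure. So, for each $\varepsilon>0$ and all $\mu\in K$ with $\max_j\mu_j\ge1$,
$$s(\mu)\gtrsim\exp\big\{-\|\mu\|^2/2+\langle\mu,\mathbf1\rangle_+-\varepsilon\|\mu\|\big\}. \tag{B.3}$$

**Step 2.** Since $\mathbf1'Q\mathbf1>0$, some $k$ has $(Q\mathbf1)_k>0$. Let $x^0=-\Omega\lambda$, where $\lambda_k=0$ and the other entries are positive. Scale $\lambda$ so that $T(x^0)=\chi^2_{J-1,1-\alpha}$.

Near $x^0$, all constraints are active if $(Qx)_k<0$, and the test accepts. If $(Qx)_k>0$, only constraint $k$ is inactive. For $J\ge3$, the test then rejects when the quadratic form $T_{\mathcal J\setminus\{k\}}$ exceeds $\chi^2_{J-1,1-\alpha}$. For $J=2$, it rejects when $\alpha\Phi(\tau_j)-\Phi(x_j)>0$, where $j\ne k$. In both cases $x^0$ is a corner.

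For nonzero $\mu\in K$,
$$\langle\mu,\mathbf1\rangle_+-\langle\mu,x^0\rangle=\langle\mu,\mathbf1\rangle_++\lambda'\mu>0.$$
By homogeneity, this difference is $\gtrsim\|\mu\|$. So (B.3) gives $s(\mu)\gtrsim P_\mu(D)$ outside a compact set, for a small ball $D$ about $x^0$. Lemma D.2 applies. ∎

## C Technical Lemmas for Size

The first lemma is a single-crossing argument of the kind developed in Karlin (1968).

**Lemma C.1.** *Let $g$ be bounded, not almost everywhere constant, nonincreasing on $(-\infty,0)$, and at most $v$ on $(0,\infty)$. Put $b(m)=Eg(U)$ for $U\sim N(m,\sigma^2)$. Then $b(m)<\max\{b(0),v\}$ for $m>0$. If $b(0)\ge v$, then $b'(0)<0$.*

*Proof.* Let $a=\max\{b(0),v\}$. If $g\le a$ almost everywhere, then $b<a$ everywhere and there is nothing more to prove. Otherwise there is $u_0\le0$ such that $(g(u)-a)(u-u_0)\le0$ almost everywhere, with strict inequality on a set of positive measure. For $m>0$,
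$$E_0\big[(g(U)-a)e^{m(U-u_0)/\sigma^2}\big]<E_0[g(U)-a]\le0,$$
which gives $b(m)<a$. If $a=b(0)$, then $\sigma^2b'(0)=E_0[(g(U)-a)(U-u_0)]<0$. ∎

**Lemma C.2.** *Under Assumption T:*

- *(a) $Z$ has finitely many points in each bounded set, and $\limsup\beta(\mu)=v_1$ as $\|\mu\|\to\infty$ in $K$.*
- *(b) The test has a corner.*
- *(c) If $\rho\ge0$, then $\bar\alpha=\max(v_1,v_2)$ and $Z\subseteq\{0\}$.*
- *(d) If $\rho<0$, then $\beta(0,m)\ge v_1+\frac12\Phi(-z_2-m)-\Phi((\kappa-m)/\sigma)$ for $m\ge0$. In particular, $\bar\alpha>v_1$.*

*Proof.* (a) On $\{x_1\le x_2\}$, both $T$ and $\xi_2$ are nondecreasing in the direction $(-1,1)$. This follows from the convexity and symmetry of $T$, and from $\acute x_2=(x_2+\rho(x_1)_-)_+$. By (A.2), for fixed $x_1+x_2$ the test accepts on a bounded symmetric interval of values of $x_2-x_1$. The interval has positive length when the sum is positive.

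The sum and difference of $X_1,X_2$ are independent. So $\beta$ increases strictly in $|\mu_2-\mu_1|$ for fixed $\mu_1+\mu_2$. Hence $\bar\alpha=\sup_{m\ge0}\beta(0,m)$, and $Z$ lies on the axes. The function $m\mapsto\beta(0,m)$ is analytic and tends to one as $m\to-\infty$, so its level sets are discrete.

If $\mu_2\to\infty$ with $\mu_1$ bounded, then $\beta(\mu)-\Phi(-z_1-\mu_1)\to0$. If both means diverge, then $\beta\to0$.

(b) In $\{x_1\le x_2\}$, the curve $\{T=z_1^2\}$ starts on the diagonal with $\xi_2\le0$, and $\xi_2\to\infty$ along it. Take a point on it with $\xi_2=\kappa$.

- If $u>0$ there, then locally $T=x_1^2$ and $\xi_2=x_2-\gamma\rho x_1$.
- If $u<0$, then locally $T=\|x\|^2$ and $\xi_2=(1-\gamma)x_2$, with $\partial T/\partial x_1<0$.
- If $u=0$, then $\rho<0$ and $\gamma<1$, and (A.2) reduces locally to $\{x_1<-z_1,\ x_2>\kappa/(1-\gamma)\}$.

In each case the point is a corner.

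(c) Let $g(u)=E[\phi\mid U=u]$ when $\mu_1=0$. On $\{u>0\}$ we have $T=(x_1)_-^2$, so $g\le v_1$. On $\{u<0,\ T>0\}$, constraint 2 is active and retained, and $\acute x_1=(x_1-\rho x_2)_+$. As $x_2$ increases, $T$ and $\xi_1$ do not increase, so neither does $\phi$. Thus $g$ is nonincreasing on $(-\infty,0)$, and it tends to one at $-\infty$. Apply Lemma C.1 and the proof of (a).

(d) The test rejects on the disjoint sets $\{x_1<-z_1,\ u>\kappa\}$ and $\{x_1>0,\ x_2<-z_2\}$. Given $X_2<-z_2$, the conditional mean of $X_1$ is positive. This gives the bound. Since $\sigma<1$, the bound exceeds $v_1$ for large $m$. ∎

**Lemma C.3.** *Under Assumption I, $\bar\alpha=\max_Bv_B$ and $Z\subseteq\{0\}$. If a perturbation $\nu$ has $L_\nu(0)=0$ and all its marginals vanish on $(\kappa,\infty)$, then $\Delta_\nu\lesssim s$ on $K$.*

*Proof.* Extend $\beta$ continuously to the compact set $[0,\infty]^J$, and fix $\mu_{-j}$. The function $E[\phi\mid X_j=x_j]$ is nonincreasing on $(-\infty,0)$ and equals one for very negative $x_j$. On $(0,\infty)$, it is at most the value of $\beta$ at $\mu_j=\infty$. By Lemma C.1, $\beta(\mu)<\bar\alpha$ whenever some coordinate lies in $(0,\infty)$. This proves the first claim.

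The function $\Delta_\nu$ is bounded and Lipschitz. By compactness, it suffices to prove the second claim near each point $(0_B,\infty_L)$ with $v_B=\bar\alpha$, where $L=\mathcal J\setminus B$. There, Lemma C.1 gives $\bar\alpha-\beta_B(\mu_B)\gtrsim\|\mu_B\|$. If $L$ is empty, we are done.

Otherwise let $m=\min_L\mu_j$. We can have $\phi>\phi_B$ only if $\min_Lx_j<0$. We have $\phi<\phi_B$ whenever
$$\max_Bx_i<\kappa,\qquad c_B<T_B<\min_{j\in L}c_{B\cup\{j\}},\qquad0<\min_Lx_j<\kappa.$$
Since $\Phi(-m)=o(\Phi(\kappa-m))$, it follows that $s(\mu)\gtrsim\|\mu_B\|+\Phi(\kappa-m)$ near the point.

If $L=\{j\}$, the condition on the marginal gives $|\Delta_\nu(me_j)|\lesssim\Phi(\kappa-m)$, and Lipschitz continuity completes the bound. If $|L|\ge2$, then $m\le\|\mu\|/\sqrt2$, and
$$|\Delta_\nu(\mu)|\lesssim e^{-\|\mu\|^2/2+C\|\mu\|}=o(\Phi(\kappa-m)).\qquad∎$$

For the next lemma, let $3\omega>0$ be the smallest difference $q_{S'}-q_S$ over $S\subsetneq S'$. Put $\bar z=(q_{\mathcal J}+\omega)^{1/2}$, and take $\eta\le\omega$. Then $c_S\le\bar z^2$, and $c_{S'}-c_S\ge\omega$ for $S\subsetneq S'$. For a nonempty proper subset $B$ with complement $L$, define
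$$\Lambda_B=\Big\{c_{S_B}<T_B<c_{S_B}+\omega,\ \ \min_Lx_j>\bar z,\ \ \min_L\xi_j<\kappa\Big\},\qquad\Gamma_B=\Big\{x_B\ge0,\ \ \min_Lx_j\le0\Big\}.$$
Let $\mu^\circ=(0_B,\mu_L)$, and let $d_B(\mu)$ be its distance from $\Gamma_B$.

**Lemma C.4.** *For suitable $\kappa_0$ and $\eta$, Assumption N implies $\bar\alpha=\max_Bv_B$ and $Z\subseteq\{0\}$. There is also a constant $M$ with the following property. Each $\mu\in K$ with $\max_j\mu_j>M$ either has $s(\mu)\ge\alpha/4$, or admits a nonempty proper $B$ with $\max_B\mu_j\le M$ and*
$$2s(\mu)\ge P_\mu(\Lambda_B)\ge e^{-d_B(\mu)^2/2}.$$

*Proof.* **Outline.** Fix $M>0$. Steps 1–3 find $M'>M$ such that, for all large $\kappa$,
$$\beta(\mu)\le\beta_B(\mu_B)-\tfrac12P_\mu(\Lambda_B),\qquad P_\mu(\Lambda_B)\ge e^{-d^2/2}, \tag{C.1}$$
whenever $\max_B\mu_j\le M$ and $\min_L\mu_j\ge M'$. Here $d=d_B(\mu)\ge M'$. In these steps, $C$ depends only on $M,\Omega,\alpha$. Step 4 combines these bounds.

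**Step 1.** Suppose $T_B\le\bar z^2$ and $\min_Lx_j\ge\bar z$. The multiplier of the subproblem, padded with zeros, satisfies (2). So $T=T_B$ and $S\cap B=S_B$.

It follows that $\phi<\phi_B$ on $\Lambda_B$. It also follows that $\phi>\phi_B$ requires $\min_Bx_i\ge-\bar z$ and $\min_Lx_j<\bar z$. That set is a fixed translate of $\Gamma_B$, which is a union of at most $J$ convex sets. Hence
$$P_\mu(\phi>\phi_B)\le J\Phi(C-d).$$

**Step 2.** Let $x^*$ be a point of $\Gamma_B$ nearest to $\mu^\circ$. The segment from $\mu^\circ$ to $x^*$ enters $\Gamma_B$ as soon as a coordinate in $L$ reaches zero. So $x^*\in K$, and $x_j^*=0$ for some $j\in L$.

Also $x^*_k=0$ for some $k\in B$. Otherwise $x^*$ would be the projection of $\mu^\circ$ on the half-space $\{x_j\le0\}$, namely $\mu^\circ-\mu_j\Omega e_j$. Because $\Omega$ is nonnegative, that point has no positive coordinate in $B$, which is a contradiction.

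**Step 3.** For a large constant $t\le M'$, put $y=x^*+t(\mu^\circ-x^*)/d$. Then $\|y-\mu^\circ\|=d-t$, $y_B\ge0$ and $y_k=0$. For each $l\in L$, we have $\mu_j\le d\le\mu_l\|e_l\|$. Hence $y_j\le t$ and $y_l\ge t/\|e_l\|$.

Now change only coordinates in $B$. Raise any that lie within $\bar z+2$ of $\kappa$ to $\kappa+\bar z+2$, and let $S'$ index those that remain below $\kappa$. Then lower coordinate $k$ until $T_B=c_{S'}+\omega/2$. By (3), the last move has length at most $\bar z$ in that coordinate, and $S_B=S'$ throughout it.

The new point is within distance $C$ of $y$. If $t$ is large and $\kappa>t+\bar z+2$, a ball of radius $1/C$ about it lies in $\Lambda_B$. Therefore
$$P_\mu(\Lambda_B)\ge C^{-1}e^{-(d-t+C)^2/2}.$$
Take $t\ge2C+1$ and then $M'$ large. This lower bound then exceeds both $2J\Phi(C-d)$ and $e^{-d^2/2}$, which proves (C.1).

**Step 4.** Choose $M_0$ with $J\Phi(-M_0)\le\alpha/4$. For $i=0,\dots,J$, let $M_{i+1}$ be a value of $M'$ that works for $M=M_i$ and every $B$.

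As $\kappa\to\infty$ and $\eta\to0$, each $\beta_B$ converges to $P_{\mu_B}(T_B>q_B)$, together with its gradient. The convergence is uniform on bounded sets and in $\gamma$, by dominated convergence. The limit has strictly negative partial derivatives, since $1\{T_B>q_B\}$ is nonincreasing and nonconstant in each coordinate. Choose $\kappa_0,\eta$ so that (C.1) holds at every scale $M_i$, every $v_B\ge\alpha/2$, and every $\beta_B$ decreases strictly in each coordinate on $[0,M_J]^B$.

Given $\mu\in K$, one of the $J+1$ intervals $(M_i,M_{i+1})$ contains none of its coordinates. Let $B=\{j:\mu_j\le M_i\}$.

- If $B$ is empty, then $\beta(\mu)\le P_\mu(X\notin K)\le\alpha/4$.
- If $B=\mathcal J$, then $\beta(\mu)\le v_{\mathcal J}$, strictly unless $\mu=0$.
- Otherwise, (C.1) gives $\beta(\mu)\le v_B-\frac12P_\mu(\Lambda_B)$.

Since $\bar\alpha\ge\max_Bv_B$, all claims follow with $M=M_J$. ∎

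## D Technical Lemmas for Power

The first lemma shows that a perturbation confined to a small ball can approximate any smooth, compactly supported change in power. Its interpolation step is the device of Yamabe (1950).

**Lemma D.1.** *Fix $\varepsilon,\delta>0$, an integer $N\ge1$, a finite set $Y\subset\mathbb R^J$, and $f\in C_c^\infty(\mathbb R^J)$. Let $D$ be the open ball of radius $\varepsilon$ about $x^0$, and put $w(\mu)=e^{\langle\mu,x^0\rangle+2\varepsilon\|\mu\|}$. Assume one of the following.*

- *(a) The point $x^0$ is a corner.*
- *(b) $\Omega=I$; the indices $1,j,k$ are distinct; $x_1^0=-z<0$ and $x_k^0=0$; the test equals $1\{x_1^2+(x_k)_-^2>z^2\}$ on $D$; and $f$ vanishes on the $j$th axis.*

*Then there is a perturbation $\nu$ supported in $D$ such that $R=L_\nu-f$ satisfies*
$$|\partial^aR|\le\delta w\ \text{ for }|a|\le N,\qquad\partial^aR=0\ \text{ on }Y\text{ for }|a|<N.$$
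*In case (b), the $j$th marginal of $\nu$ is zero.*

*Proof.* **Step 1.** Let $\mathcal X$ be the Banach space of $C^N$ functions $h$ such that $\partial^ah/w$ vanishes at infinity for $|a|\le N$. Its norm is $\max_a\sup|\partial^ah|/w$. Let $\mathcal C\subset\mathcal X$ be the convex cone of transforms of perturbations supported in $D$, with zero $j$th marginal in case (b). Let $\mathcal V$ be the vector space of permitted targets $f$.

We show that $\mathcal V\subseteq\overline{\mathcal C}$. By the Hahn–Banach theorem, it suffices to show that any continuous linear functional $\ell$ that is nonnegative on $\mathcal C$ vanishes on $\mathcal V$.

By the Riesz theorem, $\ell(h)=\sum_a\int(\partial^ah/w)\,dm_a$ for finite signed measures $m_a$. So $F(x)=\ell(e^{\langle\cdot,x\rangle})$ is holomorphic on the tube $\{\|\operatorname{Re}x-x^0\|<2\varepsilon\}$, and $\ell(L_\nu)=\int F\nu$. By Fourier inversion, each $h\in C_c^\infty$ is an integral of the functions $e^{\langle\cdot,x^0+iy\rangle}$ against a Schwartz function of $y$. Thus $F\equiv0$ implies $\ell(h)=0$. When $\Omega=I$, the same argument shows that $\partial_lF\equiv0$ implies $\ell(\mu_lh)=0$.

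**Step 2.** A nonzero analytic function has the same order of vanishing at almost every point of a connected analytic hypersurface. It therefore changes sign across almost every point of the hypersurface, or across almost none.

In case (a), $F\ge0$ on the accepted part of $D$ and $F\le0$ on the rejected part, almost everywhere. Use the analytic functions $a,b$ that define the corner. The decision changes across $\{a=0\}$ where $b>0$, but not where $b<0$. Hence $F\equiv0$, and $\ell$ vanishes on $\mathcal V$.

In case (b), apply $\ell$ to differences of two translates of a small bump, with the translation orthogonal to $e_j$. This shows that, on each slice of $D$ with $x_j$ fixed, the values of $F$ at interior accepted points are at least those at interior rejected points. So $F$ minus a constant has the sign pattern of the test on that slice. The decision changes across $\{x_1=-z\}$ where $x_k>0$, but not where $x_k<0$. Hence $F$ is constant on each slice, and $\partial_lF\equiv0$ for $l\ne j$. Every member of $\mathcal V$ has the form $\sum_{l\ne j}\mu_lh_l$ with $h_l\in C_c^\infty$, so $\ell$ again vanishes on $\mathcal V$.

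**Step 3.** Let $\Theta h$ list the derivatives of $h$ of order less than $N$ at the points of $Y$. Multiplying by a cutoff shows that $\Theta\mathcal C\subseteq\Theta\mathcal V$. Choose members of $\mathcal V$ within $\delta/2$ of $f$ whose images are the vertices of a simplex in $\Theta\mathcal V$ with $\Theta f$ in its interior. Replace them by sufficiently close members of $\mathcal C$. A convex combination of these has image $\Theta f$ and lies within $\delta$ of $f$. ∎

The next lemma applies to any nonrandomized test and any $\Omega$.

**Lemma D.2.** *Suppose $s(\mu)\gtrsim P_\mu(D)$ for all $\mu\in K$ outside a compact set, where $D$ is an open ball. The test is strictly dominated if either*

- *$Z$ is empty and $D$ is accepted; or*
- *$Z$ is finite and the center $x^0$ of $D$ is a corner.*

*Proof.* Let $\nu^+$ be the indicator of the accepted part of $D$, and put $L^+=L_{\nu^+}$. Then $0<\Delta_{\nu^+}\lesssim P_\mu(D)$. If $Z$ is empty, this gives (A.1).

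Otherwise, we use Łojasiewicz's inequality (Bierstone and Milman, 1988). It states that an analytic function that is nonnegative on a compact box is at least a constant times a power of the distance to its zeros in the box. So there is an even $N$ such that $s(\mu)\gtrsim\|\mu-z\|^N$ for $\mu\in K$ near each $z\in Z$. Choose a smooth $\chi$ that equals $\|\mu-z\|^N$ near each $z\in Z$, is positive off $Z$, and equals one outside a compact set. Then $\chi(\mu)P_\mu(D)\lesssim s(\mu)$ on all of $K$.

A corner lies in the interior of the convex hull of nearby interior accepted points. So, for some $\varepsilon>0$,
$$L^+\gtrsim w=e^{\langle\mu,x^0\rangle+2\varepsilon\|\mu\|}.$$
Apply Lemma D.1(a) with $f=(\chi-1)L^+$ and $Y=Z$. By Taylor's theorem near $Z$, the resulting $\nu$ satisfies $|L_\nu-f|\le C\delta\chi w$, with $C$ independent of $\delta$. For small $\delta$,
$$\tfrac12\chi L^+\le L_{\nu^++\nu}\le\tfrac32\chi L^+.$$
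Since $Z\subset K$, the perturbation $\nu^++\nu$ satisfies (A.1). ∎

The last lemma uses the Phragmén–Lindelöf argument familiar from Hardy's (1933) uncertainty principle.

**Lemma D.3.** *Let $h$ be bounded and measurable, and let $U\sim N(m,\sigma^2)$. If*
$$E[h(U)1\{U>\kappa\}]=O\big(P(U\le\kappa)\big)\quad\text{as }m\to\infty,$$
*then $h=0$ almost everywhere on $(\kappa,\infty)$.*

*Proof.* The function
$$G(t)=\int_0^\infty h(\kappa+\sigma v)\,e^{tv-v^2/2}\,dv$$
is entire, and $|G(t)|\le Ce^{(\operatorname{Re}t)_+^2/2}$. With $t=(m-\kappa)/\sigma$, the hypothesis shows that $G$ is also bounded on the positive real axis. Enlarge $C$ to bound it there.

Fix $\varepsilon>0$ and an angle $\vartheta<\pi/2$ with $\tan\vartheta\ge1/(4\varepsilon)$. Then $|G(t)e^{i\varepsilon t^2}|\le C$ on both edges of the sector $0\le\arg t\le\vartheta$. This function has order at most two, and the sector has angle less than $\pi/2$. By the Phragmén–Lindelöf theorem, the bound holds throughout the sector.

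Let $\vartheta\uparrow\pi/2$ and then $\varepsilon\downarrow0$. This bounds $G$ on the first quadrant. Conjugation bounds it on the fourth, and it is already bounded on the left half-plane. By Liouville's theorem, $G$ is constant. Since $G(t)\to0$ as $t\to-\infty$, it is zero. Uniqueness of the Fourier transform gives the claim. ∎
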